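\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\dif{{\rm d}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\sF{{\mathscr F}}
\def\sL{{\mathscr L}}
\def\sP{{\mathscr P}}
\def\Sys{{\mathsf S}}
\def\D{{\mathcal D}}
\def\bx{{\mathbf x}}
\def\bX{{\mathbf X}}
\def\dirac{{\boldsymbol\delta}}
\def\eps{\varepsilon}
\allowdisplaybreaks

\title{\bf Stabilization of stochastic McKean--Vlasov equations by discrete-time observation of finitely many particles: an equivalence and sharp worst-case thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic McKean--Vlasov equations on $\R^d$ with an equilibrium at the origin and a Lipschitz feedback control. The coefficients satisfy a monotonicity condition and the drift a sector condition, so superlinear growth is allowed. Common noise may be present. We prove that the continuously observed equation is exponentially stable in mean square, for all square integrable initial values, if and only if the $N$-particle systems observed with gap $\delta$ are, uniformly for small $\delta$ and large finite $N$. No Lyapunov function is assumed. Let $L$ be the monotonicity and Lipschitz constant, and let the stability bound be $Me^{-\lambda t}$ with $M\ge2$ and $\lambda\le L$. For $0<\eta<\lambda$, the particles retain the rate $\lambda-\eta$ whenever
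\[
L\delta\le M^{-CL/\eta},\qquad N\ge M^{C(L/\eta)(d+L/\eta)}.
\]
For $d\ge3$, $M\ge e^6$ and small $\lambda/L$, both conditions are optimal in the worst case up to the value of $C$, even for globally Lipschitz coefficients.
\end{abstract}

\noindent AMS Subject Classification (2020): 60H10; 93D15; 60K35.

\noindent Keywords: McKean--Vlasov equation; Feedback control; Discrete-time observation; Interacting particle system; Exponential stability in mean square.

\section{Introduction}

A feedback law for a stochastic differential equation (SDE) is usually designed as if the state were known at all times, although in practice it is measured only at times $0,\delta,2\delta,\dots$. Mao \cite{M13} initiated the study of mean square stabilization from such observations. Two methods are in use. One starts from a Lyapunov function for the continuously observed system. The other compares the two systems on a fixed time interval and then restarts the comparison \cite{HMS,M16}. With the second method, Song, Geng and Liu \cite{SGL} showed that, for globally Lipschitz SDEs and small $\delta$, moment exponential stability of the two systems is equivalent.

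For a stochastic McKean--Vlasov equation (SMVE), the controlled system is
\[
\dif x(t)=\big(f(x(t),\mu_t)+u(x(\sigma_t),\mu_{\sigma_t})\big)\dif t+g(x(t),\mu_t)\dif B(t),\qquad \sigma_t=\lfloor t/\delta\rfloor\delta,
\]
where $\mu_t$ is the law of $x(t)$. A second approximation is now needed, since one can only observe the empirical measure of $N$ particles. Building on Ding and Qiao \cite{DQ}, Wu, Hu, Gao and Yuan \cite[Theorem 3.4]{WHGY} proved exponential stability in mean square for small $\delta$. They assume globally Lipschitz coefficients and a Lyapunov function whose decay also controls the squares of its derivatives. They also state an equivalence with the stability of the particle system \cite[Theorem 4.4]{WHGY}. There the limit $N\to\infty$ is taken before $t\to\infty$, so no decay is obtained for any fixed $N$.

Later, Chen, Li and Yuan \cite{CLY} treated common noise, for Lipschitz coefficients and a linear delayed feedback with large gain. Liu, Gao, Yuan and Guo \cite{LGYG} proved exponential stability for fixed $N$ and superlinear coefficients, under dissipativity conditions that make $\E|x|^2$ a Lyapunov function. For noisy particles near a locally stable stationary law, Seo, Shin, Monmarch\'e and Choi \cite{SSMC} and, with feedback, Kalise, Moschen and Pavliotis \cite{KMP} transferred the decay of the mean-field equation to the particles. Their bounds hold down to a sampling error and for times exponentially long in $N$; see also \cite{CC,Mon}.

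We ask whether stability of the continuously observed SMVE is by itself enough to drive a finite, discretely observed particle system to zero, and how large $N$ and $1/\delta$ must be. Comparing and restarting does not answer this directly. The error of an empirical measure in the distance $W_2$ is small relative to a moment of order $p>2$, whereas the hypothesis controls only the second moment. Under multiplicative noise higher moments may grow, and a single particle may come to carry most of the empirical second moment. Our contributions are the following.

\begin{itemize}
\item Under the monotonicity condition (H1) and the sector condition (H2) below, exponential stability in mean square of the continuously observed SMVE is necessary and sufficient for that of the particle systems, uniformly for small $\delta$ and large finite $N$ (Theorem \ref{main}). Stability is always required for all square integrable initial values. No Lyapunov function or dissipativity is assumed, and superlinear coefficients and common noise are allowed.

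\item The equivalence between the SMVE and its large particle systems holds for every fixed gap $\delta$, however large, under (H1) alone (Theorem \ref{anygap}).

\item If the SMVE has stability bound $Me^{-\lambda t}$, with $M\ge2$ and $\lambda\le L$, then for small $\delta$ and large $N$ the loss in the decay rate is at most
\begin{equation}\label{loss}
CL\bigg(\frac{\log M}{\log(1/(L\delta))}+\frac{d\log M}{\log N}+\sqrt{\frac{\log M}{\log N}}\,\bigg).
\end{equation}

\item For $d\ge3$, $M\ge e^6$ and small $\lambda/L$, none of the three terms can be improved over the class of such equations (Theorem \ref{sharp}). In particular, a stable Lipschitz SMVE can have unstable particle systems for all $N\le M^{cL^2/\lambda^2}$.
\end{itemize}

The treatment of the gap adapts the method of \cite{HMS,M16,SGL}. The main new step is the passage to finite $N$. We show that particles far from the bulk decay on their own, and turn this into a pair of inequalities for a weak and a strong measure of size. This device is modelled on the perturbation theory of Keller and Liverani \cite{KL} for transfer operators.

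Section 2 contains the notation, the assumptions and the basic estimates. Section 3 deals with discrete-time observation and Section 4 with the particle systems. Section 5 proves optimality.

\section{Preliminaries}

\subsection{Notations}

Let $(\Omega,\sF,\{\sF_t\},P)$ satisfy the usual conditions, with $\sF_0$ atomless. It carries independent $\{\sF_t\}$-Brownian motions $\beta^0,\beta,\beta^1,\beta^2,\dots$. The common noise $\beta^0$ has dimension $m_0\ge0$, and the others have dimension $m$. Put $B=(\beta,\beta^0)$ and $B^i=(\beta^i,\beta^0)$. The case $m_0=0$ is that of \cite{WHGY}.

We write $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms, $\|Y\|_p=(\E|Y|^p)^{1/p}$, and $\dirac_x$ for the Dirac mass. The space $\sP_2$ of probability measures on $\R^d$ with finite second moment carries the Wasserstein distance $W_2(\mu,\nu)$. We set $W_p(\mu)=(\int|x|^p\mu(\dif x))^{1/p}$. For a configuration $\bx=(x_1,\dots,x_N)\in(\R^d)^N$ and a random configuration $\bX$, let
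\[
\mu^{\bx}=\frac1N\sum_{i=1}^N\dirac_{x_i},\qquad |\bx|_p=W_p(\mu^{\bx}),\qquad \|\bX\|_p=(\E|\bX|_2^p)^{1/p}.
\]
Note that $W_2(\mu^{\bx},\mu^{\bx'})\le|\bx-\bx'|_2$. For $\delta>0$ let $\sigma_t=\lfloor t/\delta\rfloor\delta$, and for $\delta=0$ let $\sigma_t=t$. We call $T$ an observation time if $\sigma_T=T$. Finally, $J$ is the rotation of $\R^2$ by $\pi/2$.

\subsection{The controlled systems}

Let $f,u:\R^d\times\sP_2\to\R^d$ and $g:\R^d\times\sP_2\to\R^{d\times(m+m_0)}$. We denote by $\Sys(\delta,\infty)$ the equation
\begin{equation}\label{mv}
\dif x(t)=\big(f(x(t),\mu_t)+u(x(\sigma_t),\mu_{\sigma_t})\big)\dif t+g(x(t),\mu_t)\dif B(t),\qquad \mu_t=\sL(x(t)\mid\beta^0).
\end{equation}
We denote by $\Sys(\delta,N)$ the system for $\bX=(X^1,\dots,X^N)$ given by
\begin{equation}\label{ps}
\dif X^i(t)=\big(f(X^i(t),\mu^N_t)+u(X^i(\sigma_t),\mu^N_{\sigma_t})\big)\dif t+g(X^i(t),\mu^N_t)\dif B^i(t),
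\end{equation}
where $\mu^N_t=\mu^{\bX(t)}$. Initial values are $\sF_0$-measurable and square integrable. The initial particles need not be independent or exchangeable.

\begin{itemize}
\item[(H1)] The functions $f,g,u$ are continuous and vanish at $(0,\dirac_0)$. There are $L>0$ and $q>2$ such that, for all $x,y,\mu,\nu$,
\begin{align*}
\langle x-y,f(x,\mu)-f(y,\nu)\rangle+\tfrac{q-1}2|g(x,\mu)-g(y,\nu)|^2&\le L\big(|x-y|^2+W_2^2(\mu,\nu)\big),\\
|u(x,\mu)-u(y,\nu)|^2&\le L^2\big(|x-y|^2+W_2^2(\mu,\nu)\big).
\end{align*}
\item[(H2)] There is $K\ge1$ such that $|x||f(x,\mu)|\le K\D(x,\mu)$ for all $x,\mu$, where
\[
\D(x,\mu)=2L\big(|x|^2+W_2^2(\mu)\big)-\langle x,f(x,\mu)\rangle.
\]
\end{itemize}
By (H1),
\begin{equation}\label{Dlow}
\D(x,\mu)\ge L\big(|x|^2+W_2^2(\mu)\big)+\tfrac{q-1}2|g(x,\mu)|^2.
\end{equation}
Both assumptions remain true when $L$ is increased. Globally Lipschitz coefficients vanishing at $(0,\dirac_0)$ satisfy them with any $q$, with $K=1$ and $L$ large. For $d=1$, (H2) follows from (H1). A superlinear example is $f=2x+\int z\,\mu(\dif z)-x^3$, $g=x^2/2$, with $q=7$.

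\begin{defn}
A system $\Sys(\delta,N)$, $N\le\infty$, is \emph{$(M,\lambda)$-stable} if every solution satisfies $\|x(t)\|_2\le Me^{-\lambda t}\|x(0)\|_2$ for all $t\ge0$, with $\bX$ in place of $x$ when $N<\infty$. It is \emph{exponentially stable in mean square} if this holds for some $M$ and some $\lambda>0$.
\end{defn}

\begin{rem}
Deterministic initial values would not suffice for our purpose. Every solution of $\dif x=(x-2\E x)\dif t$ with a deterministic initial value decays like $e^{-t}$, but the difference of two particles grows like $e^t$.
\end{rem}

The time change $t\mapsto Lt$ replaces $(L,\delta,\lambda)$ by $(1,L\delta,\lambda/L)$ and preserves $q,K,M$. \emph{In the lemmas and proofs of Sections 2--4 we therefore take $L=1$.} The letters $C,c$ denote positive constants that may change from line to line. They depend only on $q$, and on $K$ where (H2) is assumed. In particular they do not depend on $d$, $\delta$ or $N$.

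\subsection{Basic estimates}

For a continuous adapted $\sP_2$-valued process $\nu$, consider the frozen equation
\begin{equation}\label{frozen}
\dif z(t)=\big(f(z(t),\nu_t)+u(z(\sigma_t),\nu_{\sigma_t})\big)\dif t+g(z(t),\nu_t)\dif B(t).
\end{equation}
An SDE whose progressively measurable coefficients are continuous in the state, locally bounded, monotone and coercive, with adapted locally integrable constants, has a unique strong solution \cite[Theorem 3.1.1]{LR}. Under (H1) this applies to \eqref{frozen}, successively on each observation interval if $\delta>0$.

\begin{lem}\label{compare}
Assume {\rm(H1)} and let $2\le p\le q$. Let $z$ solve \eqref{frozen}, and let $z'$ solve it with $\nu'$ in place of $\nu$ and an additional drift $e(t)$. Put $\Delta(t)=\E|z(t)-z'(t)|^p$ and $w(t)=\E W_2^p(\nu_t,\nu'_t)$. Suppose that $\Delta(0)<\infty$ and that $w$ and $\E|e|^p$ are locally bounded. Then $\Delta$ is locally bounded and
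\begin{equation}\label{gron}
\Delta(t)\le\Delta(0)+C\int_0^t\big(\Delta(s)+\Delta(\sigma_s)+w(s)+w(\sigma_s)+\E|e(s)|^p\big)\dif s.
\end{equation}
For $p=2$, $\E\sup_{s\le t}|z(s)-z'(s)|^2$ is at most $C$ times the right-hand side.
\end{lem}

\begin{proof}
Let $\hat z,\hat f,\hat u,\hat g$ be the differences of the solutions and of their coefficients. By It\^o's formula, the drift of $|\hat z|^p$ is at most
\[
p|\hat z|^{p-2}\Big(\langle\hat z,\hat f+\hat u-e\rangle+\tfrac{q-1}2|\hat g|^2\Big)-\tfrac{p(q-p)}2|\hat z|^{p-2}|\hat g|^2.
\]
Assumption (H1) and Young's inequality give \eqref{gron} for the stopped processes. Gronwall's inequality and Fatou's lemma then give local boundedness, and \eqref{gron} follows. For $p=2$, the last term of the display shows that $(q-2)\E\int_0^t|\hat g|^2\dif s$ obeys the same bound. The Burkholder--Davis--Gundy (BDG) inequality now gives the last assertion.
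\end{proof}

\begin{lem}\label{wp}
Assume {\rm(H1)}. Equations \eqref{mv} and \eqref{ps} have unique solutions whose suprema over bounded time intervals are square integrable. For $2\le p\le q$, any two solutions with initial values in $L^p$ satisfy
\begin{equation}\label{lip}
\begin{split}
\|x(t)-x'(t)\|_p&\le e^{Ct}\|x(0)-x'(0)\|_p,\\
\|\bX(t)-\bX'(t)\|_p&\le e^{Ct}\|\bX(0)-\bX'(0)\|_p.
\end{split}
\end{equation}
\end{lem}

\begin{proof}
For \eqref{mv} we use the usual fixed point argument; compare \cite{KNRS}. Map a $\beta^0$-adapted flow $\nu$ to $\sL(z(\cdot)\mid\beta^0)$, where $z$ solves \eqref{frozen}. We have
\begin{equation}\label{cond}
\E W_2^p\big(\sL(Y\mid\beta^0),\sL(Y'\mid\beta^0)\big)\le\E|Y-Y'|^p.
\end{equation}
By the last assertion of Lemma \ref{compare}, an iterate of this map is a contraction for the metric $(\E\sup_{t\le T}W_2^2(\nu_t,\nu'_t))^{1/2}$. This gives existence and uniqueness. If $x(0)\in L^p$, then \eqref{gron} and \eqref{cond} bound the $p$th moments of the iterates started from $\nu\equiv\dirac_0$ uniformly. By Fatou's lemma the solution has locally bounded $p$th moments. Now \eqref{gron} with $w\le\Delta$ gives the first estimate.

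Averaging (H1) over the particles shows that \eqref{ps} is an SDE on the Euclidean space $((\R^d)^N,|\cdot|_2)$ that satisfies (H1) with constant $2L$ and has no measure argument. Hence \cite[Theorem 3.1.1]{LR} and the proof of Lemma \ref{compare} apply to it.
\end{proof}

Since zero is a solution, \eqref{lip} contains moment bounds. We also use two standard consequences of uniqueness. First, $\|x(t)\|_2$ depends only on the law of $x(0)$, and by \eqref{lip} it is an $e^{Ct}$-Lipschitz function of that law. Second, the systems restart at any observation time $T$. Given $\sF_T$, the process $\bX(T+\cdot)$ solves \eqref{ps} from $\bX(T)$. Given $\beta^0$ on $[0,T]$, the process $x(T+\cdot)$ solves \eqref{mv} with initial law $\mu_T$.

\section{Exponential stability in mean square}

With a superlinear drift, $\E|x(t)-x(\sigma_t)|^2$ need not be small relative to $\E|x(0)|^2$ at each time. Assumption (H2) makes it small after integration in time.

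\begin{lem}\label{gap}
Assume {\rm(H1)} and {\rm(H2)}, and let $\delta\le1\le T$. Let $x$ and $y$ solve $\Sys(\delta,\infty)$ and $\Sys(0,\infty)$ with the same initial value $\xi$. Then
\[
\sup_{t\le T}\|x(t)-y(t)\|_2\le e^{CT}\delta^{1/4}\|\xi\|_2.
\]
\end{lem}

\begin{proof}
Let $\rho_t=\sL(y(t)\mid\beta^0)$, and let $\D_t$ and $g_t$ be the values of $\D$ and $g$ at $(y(t),\rho_t)$. By \eqref{Dlow}, the drift of $|y|^2$ is at most
\[
6\big(|y(t)|^2+W_2^2(\rho_t)\big)-2\tfrac{q-2}{q-1}\D_t.
\]
Together with Lemmas \ref{compare} and \ref{wp}, this gives
\begin{equation}\label{energy}
\E\sup_{t\le T}|y(t)|^2+\E\int_0^T\D_t\,\dif t\le e^{CT}\|\xi\|_2^2.
\end{equation}

Let $\Phi(a)=|a|a$ for $a\in\R^d$. The identity
\[
\langle\Phi(a)-\Phi(b),a-b\rangle=\tfrac12(|a|+|b|)\big(|a-b|^2+(|a|-|b|)^2\big)
\]
implies $|a-b|^2\le2|\Phi(a)-\Phi(b)|$. The smooth maps $\Phi_\eps(a)=(|a|^2+\eps)^{1/2}a$ satisfy
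\[
|D\Phi_\eps(a)v|\le2(|a|^2+\eps)^{1/2}|v|,\qquad |D^2\Phi_\eps(a)(v,v)|\le3|v|^2.
\]
Apply It\^o's formula to $\Phi_\eps(y)$ and let $\eps\to0$. By (H2) and \eqref{Dlow}, we have $2|y||f+u|+\frac32|g|^2\le C\D$. Hence
\[
\tfrac12|y(t)-y(\sigma_t)|^2\le C\int_{\sigma_t}^t\D_s\,\dif s+\bigg|\int_{\sigma_t}^tD\Phi(y(s))g_s\,\dif B(s)\bigg|.
\]
Put $I(t)=\E\int_{\sigma_t}^t\D_s\,\dif s$. By the BDG and Cauchy--Schwarz inequalities, the last term has expectation at most $C(\E\sup_{s\le T}|y(s)|^2)^{1/2}I(t)^{1/2}$. Since $\int_0^TI(t)\dif t\le\delta\,\E\int_0^T\D_s\,\dif s$, estimate \eqref{energy} yields
\[
\int_0^T\E|y(t)-y(\sigma_t)|^2\dif t\le e^{CT}\delta^{1/2}\|\xi\|_2^2.
\]

Finally, $y$ solves \eqref{frozen} with $\nu=\rho$ and the additional drift
\[
e(t)=u(y(t),\rho_t)-u(y(\sigma_t),\rho_{\sigma_t}).
\]
By \eqref{cond}, $\E|e(t)|^2\le2\E|y(t)-y(\sigma_t)|^2$. The assertion follows from \eqref{gron}, with $w\le\Delta$, and Gronwall's inequality.
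\end{proof}

\begin{thm}\label{sampled}
Assume {\rm(H1)} and {\rm(H2)}. Let $M\ge2$ and $0<\eta<\lambda\le L$. There is $C=C(q,K)$ such that, if $\Sys(0,\infty)$ is $(M,\lambda)$-stable and $L\delta\le M^{-CL/\eta}$, then $\Sys(\delta,\infty)$ is $(M^{CL/\eta},\lambda-\eta)$-stable.
\end{thm}

\begin{proof}
Let $T$ be the first observation time with $T\ge6\eta^{-1}\log M$. Since $\delta\le1$, we have $1\le T\le8\eta^{-1}\log M$. Also $Me^{-\eta T/2}\le M^{-2}\le\frac14$. By Lemma \ref{gap},
\[
\|x(T)\|_2\le\big(\tfrac14e^{-(\lambda-\eta/2)T}+e^{CT}\delta^{1/4}\big)\|x(0)\|_2.
\]
If the constant in the hypothesis is large enough, then $e^{CT}\delta^{1/4}\le\frac14e^{-T}$. Therefore
\begin{equation}\label{step}
\|x(T)\|_2\le\tfrac12e^{-(\lambda-\eta/2)T}\|x(0)\|_2\quad\text{for every solution of }\Sys(\delta,\infty).
\end{equation}
Restart at $T,2T,\dots$ and use \eqref{lip} between these times.
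\end{proof}

\begin{rem}
The hypotheses of \cite[Theorem 3.4]{WHGY} include a function $V$ with
\[
c_1W_2^2(\mu)\le\int V(x,\mu)\mu(\dif x)\le c_2W_2^2(\mu)
\]
whose mean decays at a rate $\gamma_1$ along $\Sys(0,\infty)$. As in \cite[Theorem 3.1]{DQ}, this makes $\Sys(0,\infty)$ $(\sqrt{c_2/c_1},\gamma_1/2)$-stable. Thus Theorems \ref{sampled} and \ref{main} apply under those hypotheses. For a particular equation, a good Lyapunov function may certify a larger gap than our worst-case bound.
\end{rem}

\begin{rem}
Assumption (H2) cannot be dropped. On $\R^2$ take
\[
f(x)=x+\log(1+|x|^2)Jx,\qquad u(x)=-2x,\qquad g=0.
\]
Then $\langle v,Df(x)v\rangle\le2|v|^2$, so (H1) holds, and $\Sys(0,\infty)$ is $(1,1)$-stable. Fix $\delta>0$. Let $|x(0)|=R\ge2$, $\omega=2\log R$ and $w(t)=R^{-1}e^{-\omega tJ}x(t)$. On $[0,\delta]$,
\[
\dot w=w+\log(R^{-2}+|w|^2)Jw-2e^{-\omega tJ}w(0),
\]
so $w$ and $\dot w$ are bounded uniformly in $R$. Integration by parts gives
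\[
e^{-2\delta}|w(\delta)|^2=1-4\int_0^\delta e^{-2t}\langle w(t),e^{-\omega tJ}w(0)\rangle\dif t=1+O(1/\omega).
\]
Hence $|x(\delta)|\ge e^{\delta/2}|x(0)|$ whenever $|x(0)|$ is large. So $\Sys(\delta,\infty)$ is unstable for every $\delta>0$.
\end{rem}

\section{Interacting particle systems}

We first need an estimate of the type proved by Fournier and Guillin \cite{FG}. We include a proof because the variables are not identically distributed and the dependence on $d$ and $p-2$ matters.

\begin{lem}\label{emp}
Let $p>2$ and $0<\eps\le\frac12$. Let $Y_1,\dots,Y_N$ be independent $\R^d$-valued variables in $L^p$, with empirical measure $\hat\mu$, and put $\bar\mu=\frac1N\sum_i\sL(Y_i)$. There is an absolute constant $C$ such that $\E W_2^2(\hat\mu,\bar\mu)\le\eps^2W_p^2(\bar\mu)$ whenever
\begin{equation}\label{Nbig}
\log N\ge C\Big(d+\frac1{p-2}\Big)\log\frac1\eps.
\end{equation}
\end{lem}

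\begin{proof}
By scaling, assume $W_p(\bar\mu)=1$. Put $s=\eps/10$, $k=\lceil\frac2{p-2}\log_2\frac1s\rceil$ and $R=2^k$, so that $R^{2-p}\le s^2$. For $j=0,\dots,k$, choose a $2^js$-net of the ball $\{|x|\le2^j\}$ with at most $(3/s)^d$ points. Together with the origin, these nets form a set of $n\le(k+2)(3/s)^d$ points. Let $Q$ be a measurable nearest point map onto this set.

We have $|x-Qx|\le s\max(1,2|x|)$ for $|x|\le R$, and $|x-Qx|\le|x|$ everywhere. Thus $\int|x-Qx|^2\bar\mu(\dif x)\le6s^2$. Let $\hat\pi,\bar\pi$ be the images of $\hat\mu,\bar\mu$ under $Q$. Then $\E W_2^2(\hat\mu,\hat\pi)$ and $W_2^2(\bar\mu,\bar\pi)$ are at most $6s^2$.

By independence, $\hat\pi(\{a\})$ has mean $\bar\pi(\{a\})$ and variance at most $\bar\pi(\{a\})/N$. Hence
\[
\E W_2^2(\hat\pi,\bar\pi)\le2R^2\sum_a\E|\hat\pi(\{a\})-\bar\pi(\{a\})|\le2R^2\sqrt{n/N}.
\]
This is at most $s^2$ if $N\ge4nR^4s^{-4}$, which follows from \eqref{Nbig}. The triangle inequality finishes the proof, as $2\sqrt6+1<10$.
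\end{proof}

\begin{lem}\label{chaos}
Assume {\rm(H1)}. Let $2<p\le q$, $0<\eps\le\frac12$, $T\ge1$, and let \eqref{Nbig} hold. Let $\bX$ solve $\Sys(\delta,N)$ from a deterministic configuration $\bx$, and let $x$ solve $\Sys(\delta,\infty)$ with initial law $\mu^{\bx}$. Then
\[
\big|\,\|\bX(t)\|_2-\|x(t)\|_2\big|\le\eps e^{CT}|\bx|_p,\qquad t\le T.
\]
\end{lem}

\begin{proof}
Take $x(0)=x_I$, where $I$ is $\sF_0$-measurable and uniform on $\{1,\dots,N\}$. Let $Y^i$ solve \eqref{frozen} from $x_i$, with $\nu=\mu$ and noise $B^i$. Put $\mathbf Y=(Y^1,\dots,Y^N)$. Each $Y^i$ is a function of $(\beta^i,\beta^0)$, and on $\{I=i\}$ the process $x$ is the same function of $(\beta,\beta^0)$. So the $Y^i$ are independent given $\beta^0$, and
\[
\mu_t=\frac1N\sum_i\sL(Y^i(t)\mid\beta^0),\qquad\|\mathbf Y(t)\|_2=\|x(t)\|_2.
\]
Lemma \ref{emp}, applied conditionally on $\beta^0$, and \eqref{lip} give
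\[
\E W_2^2(\mu^{\mathbf Y(t)},\mu_t)\le\eps^2\E W_p^2(\mu_t)\le\eps^2\|x(t)\|_p^2\le\eps^2e^{CT}|\bx|_p^2.
\]
Consequently,
\[
\E W_2^2(\mu^N_t,\mu_t)\le2\|\bX(t)-\mathbf Y(t)\|_2^2+2\eps^2e^{CT}|\bx|_p^2.
\]
Apply \eqref{gron} with exponent $2$ to $X^i$ and $Y^i$, and average over $i$. Gronwall's inequality gives $\|\bX(t)-\mathbf Y(t)\|_2\le\eps e^{CT}|\bx|_p$.
\end{proof}

The ratio $|\bx|_p/|\bx|_2$ can be as large as $N^{1/2-1/p}$, so Lemma \ref{chaos} cannot simply be iterated. The next lemma removes this obstruction.

\begin{lem}\label{key}
Assume {\rm(H1)} and let $0<\eta<\lambda\le1$. Suppose that \eqref{step} holds at an observation time $T\ge1$. There is $C=C(q)$ such that, if $\log N\ge CT(d+1/\eta)$, then $\Sys(\delta,N)$ is $(e^{CT},\lambda-\eta)$-stable.
\end{lem}

\begin{proof}
Put $a=\frac12e^{-(\lambda-\eta/2)T}$ and $b=\frac12e^{-(\lambda-\eta)T}$. Then $e^{-2T}\le a\le b\le\frac12$. We proceed in four steps.

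(i) \emph{A particle that sees the law $\dirac_0$ contracts in $L^p$ for some $p>2$.}
Let $Z$ solve \eqref{frozen} with $\nu\equiv\dirac_0$ from a point $z\in\R^d$. Choose $A\in\sF_0$ with $P(A)=\alpha>0$, and let $x^\alpha$ solve \eqref{mv} from $z\mathbf 1_A$, with conditional laws $\mu^\alpha_t$. Let $Z^\alpha$ solve \eqref{frozen} with $\nu=\mu^\alpha$ from $z$. Then $Z^\alpha$ is independent of $A$ and equals $x^\alpha$ on $A$. By \eqref{step},
\[
\alpha\|Z^\alpha(T)\|_2^2\le\|x^\alpha(T)\|_2^2\le a^2\alpha|z|^2.
\]
By \eqref{lip}, $\E W_2^2(\mu^\alpha_t,\dirac_0)\le e^{Ct}\alpha|z|^2$. So Lemma \ref{compare} gives $Z^\alpha(T)\to Z(T)$ in $L^2$ as $\alpha\to0$. Hence $\|Z(T)\|_2\le a|z|$.

Lemma \ref{compare} also gives $\|Z(T)\|_q\le e^{C_1T}|z|$ with $C_1=C_1(q)$. Define $\vartheta$ and $p$ by
\[
\vartheta=\frac{\eta}{2C_1+4},\qquad\frac1p=\frac{1-\vartheta}2+\frac\vartheta q.
\]
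Then $2+c\eta\le p\le q$, and H\"older's inequality yields
\begin{equation}\label{free}
\|Z(T)\|_p\le a^{1-\vartheta}e^{C_1\vartheta T}|z|\le ae^{(C_1+2)\vartheta T}|z|=b|z|.
\end{equation}

(ii) \emph{Three estimates at time $T$.}
Write $\bX^{\bx}$ for the solution of \eqref{ps} from a deterministic $\bx$, and $X^{\bx,i}$ for its components. There is $\Gamma=e^{C_2T}$, with $C_2=C_2(q)>0$, such that for all $\eps\le\frac12$ and $N$ satisfying \eqref{Nbig},
\begin{align}
\|\bX^{\bx}(T)-\bX^{\bx'}(T)\|_2&\le\Gamma|\bx-\bx'|_2,\label{e1}\\
\|\bX^{\bx}(T)\|_2&\le b|\bx|_2+\Gamma\eps|\bx|_p,\label{e2}\\
\|X^{\bx,i}(T)\|_p&\le b|x_i|+\Gamma|\bx|_2,\qquad i=1,\dots,N.\label{e3}
\end{align}
Indeed, \eqref{e1} is \eqref{lip}, and \eqref{e2} follows from Lemma \ref{chaos} and \eqref{step}. For \eqref{e3}, compare $X^{\bx,i}$ with the process $Z$ of step (i), started from $x_i$ and driven by $B^i$. By \eqref{lip},
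\[
\|W_2(\mu^N_t,\dirac_0)\|_p=\|\bX^{\bx}(t)\|_p\le e^{Ct}|\bx|_2.
\]
So Lemma \ref{compare} gives $\|X^{\bx,i}(T)-Z(T)\|_p\le e^{CT}|\bx|_2$, and \eqref{free} applies.

We now fix $\eps=b^2/(2\Gamma^2)$. Then $\log(1/\eps)\le CT$ and $1/(p-2)\le C/\eta$, so the hypothesis on $N$ implies \eqref{Nbig}.

(iii) \emph{A second measure of size.}
For $A\subset\{1,\dots,N\}$, let $\bx_A$ be $\bx$ with the entries outside $A$ replaced by zero. In analogy with the $K$-functional of interpolation theory, define
\[
\Theta(\bx)=\min_{\#A\le\eps^2N}\big(|\bx_A|_2+\eps|\bx_{A^c}|_p\big).
\]
The set $A=\{i:|x_i|>|\bx|_2/\eps\}$ is admissible by Chebyshev's inequality. Hence
\begin{equation}\label{theta}
\Theta(\bx)\le2|\bx|_2.
\end{equation}
Now let $A$ attain the minimum for $\bx$. Apply \eqref{e1} with $\bx'=\bx_{A^c}$, and then \eqref{e2} to $\bx_{A^c}$. This gives
\begin{equation}\label{weak}
\|\bX^{\bx}(T)\|_2\le b|\bx|_2+\Gamma\Theta(\bx).
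\end{equation}
By \eqref{e3} and Minkowski's inequality,
\begin{align*}
\big\|\,|\bX^{\bx}(T)_A|_2\big\|_2&\le\Big(\frac1N\sum_{i\in A}\big(b|x_i|+\Gamma|\bx|_2\big)^2\Big)^{1/2}\le b|\bx_A|_2+\eps\Gamma|\bx|_2,\\
\big\|\,|\bX^{\bx}(T)_{A^c}|_p\big\|_2&\le\Big(\frac1N\sum_{i\notin A}\big(b|x_i|+\Gamma|\bx|_2\big)^p\Big)^{1/p}\le b|\bx_{A^c}|_p+\Gamma|\bx|_2.
\end{align*}
The same set $A$ is admissible in the definition of $\Theta(\bX^{\bx}(T))$. Therefore
\begin{equation}\label{strong}
\|\Theta(\bX^{\bx}(T))\|_2\le b\Theta(\bx)+2\eps\Gamma|\bx|_2.
\end{equation}

(iv) \emph{Iteration.}
Let $V(\bx)=|\bx|_2+(\Gamma/b)\Theta(\bx)$. By \eqref{weak}, \eqref{strong} and the choice of $\eps$,
\[
\|V(\bX^{\bx}(T))\|_2\le\Big(b+\frac{2\eps\Gamma^2}b\Big)|\bx|_2+2\Gamma\Theta(\bx)=2bV(\bx)=e^{-(\lambda-\eta)T}V(\bx).
\]
Restarting at multiples of $T$ and using \eqref{theta}, we obtain for any initial value
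\[
\|\bX(nT)\|_2\le\|V(\bX(nT))\|_2\le(1+2\Gamma/b)e^{-(\lambda-\eta)nT}\|\bX(0)\|_2.
\]
Here $1+2\Gamma/b\le e^{CT}$, and \eqref{lip} covers the intermediate times.
\end{proof}

\begin{thm}\label{anygap}
Assume {\rm(H1)} and let $\delta\ge0$ be arbitrary.
\begin{itemize}
\item[\rm(i)] Let $\Sys(\delta,\infty)$ be $(M,\lambda)$-stable, with $M\ge2$ and $0<\eta<\lambda\le L$. Put $T=\delta+6\eta^{-1}\log M$. There is $C=C(q)$ such that $\Sys(\delta,N)$ is $(e^{CLT},\lambda-\eta)$-stable whenever $\log N\ge CLT(d+L/\eta)$.
\item[\rm(ii)] If $\Sys(\delta,N)$ is $(M,\lambda)$-stable for infinitely many $N$, then so is $\Sys(\delta,\infty)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) There is an observation time in $[6\eta^{-1}\log M,T]$, and \eqref{step} holds at that time. Apply Lemma \ref{key}.

(ii) Let $x(0)$ be bounded. Choose configurations $\bx^N$ with uniformly bounded entries such that $\mu^{\bx^N}\to\sL(x(0))$ in $W_2$. Lemma \ref{chaos} with $p=q$ and \eqref{lip} show that $\|\bX^{\bx^N}(t)\|_2\to\|x(t)\|_2$ for each $t$. So the stability bound passes to $x$. By \eqref{lip} it extends to all initial values in $L^2$.
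\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Assume {\rm(H1)} and {\rm(H2)}. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\Sys(0,\infty)$ is exponentially stable in mean square.
\item[\rm(b)] There are $M',\lambda',\delta_*,N_*>0$ such that $\Sys(\delta,N)$ is $(M',\lambda')$-stable for all $0\le\delta\le\delta_*$ and $N_*\le N\le\infty$.
\item[\rm(c)] There are $M',\lambda'>0$, gaps $\delta_n\to0$ and integers $N_n\to\infty$ such that every $\Sys(\delta_n,N_n)$ is $(M',\lambda')$-stable.
\end{itemize}
More precisely, there is $C=C(q,K)$ with the following property. If $\Sys(0,\infty)$ is $(M,\lambda)$-stable, $M\ge2$, $0<\eta<\lambda\le L$, and
\begin{equation}\label{thresholds}
L\delta\le M^{-CL/\eta},\qquad \log N\ge C\,\frac L\eta\Big(d+\frac L\eta\Big)\log M,
\end{equation}
then $\Sys(\delta,N)$ is $(M^{CL/\eta},\lambda-\eta)$-stable.
\end{thm}

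\begin{proof}
Assume \eqref{thresholds}. The case $N=\infty$ is Theorem \ref{sampled}. Its proof gives \eqref{step} at an observation time $1\le T\le8\eta^{-1}\log M$, so Lemma \ref{key} settles finite $N$. Since $M$ and $L$ may be increased, (a) implies (b). Clearly (b) implies (c).

Assume (c), and let $y$ solve $\Sys(0,\infty)$ with $y(0)$ bounded. Choose $\bx^{N_n}$ as in the preceding proof, and let $\bX^n$ solve $\Sys(\delta_n,N_n)$ from it. The constants in Lemma \ref{chaos} and \eqref{lip} do not depend on the gap. Together with Lemma \ref{gap}, they give $\|\bX^n(t)\|_2\to\|y(t)\|_2$. As before, $\Sys(0,\infty)$ is $(M',\lambda')$-stable.
\end{proof}

Solving \eqref{thresholds} for $\eta$ gives the bound \eqref{loss}.

\begin{exa}
The example in \cite{WHGY} is the scalar equation
\[
\dif x(t)=\big(2x(t)+\E x(t)-8x(\sigma_t)-3\E x(\sigma_t)\big)\dif t+x(t)\dif\beta(t),
\]
which is shown there to be stable for sufficiently small $\delta$. The moment equations on $[0,\delta]$ give
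\[
\E x(\delta)=\frac{11-8e^{3\delta}}3\,\E x(0),\qquad
\operatorname{Var}x(\delta)=s(\delta)\operatorname{Var}x(0)+k(\delta)(\E x(0))^2,
\]
where $s(\delta)=(21e^{5\delta}-80e^{2\delta}+64)/5\ge0$ and $k(\delta)$ is finite. The first multiplier has modulus less than one exactly when $0<\delta<\delta_*=\frac13\log\frac74$. The function $s$ first decreases and then increases, with $s(0)=1$ and $s(\delta_*)<\frac14$. So $s<1$ on $(0,\delta_*)$. By Theorem \ref{anygap}, the particle systems with gap $\delta>0$ are exponentially stable in mean square, uniformly for large $N$, if and only if $\delta<\frac13\log\frac74$.
\end{exa}

\section{Optimality of the thresholds}

The examples rest on a planar flow whose angle can rest at multiples of $\pi$ and whose radius grows only while the angle moves. A push of size $e^{-G}$ produces half a turn in time of order $G$. Such logarithmic passage times are familiar from perturbed heteroclinic cycles \cite{SH}.

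Fix $\kappa\ge1$. In polar coordinates $z=r(\cos\theta,\sin\theta)$, put
\[
h(\theta)=\min(|\sin\theta|,1/\kappa),\qquad F(z)=|\sin\theta|\,z+h(\theta)Jz,\qquad F(0)=0.
\]
The field $F$ is Lipschitz with an absolute constant, and $|\sin\theta|\le\kappa h(\theta)$. Along $\dot z=F(z)$ we have $\dot\theta=h(\theta)$, so the angle never crosses a multiple of $\pi$. Since $\dot r/r=|\sin\theta|\le\kappa\dot\theta$, it follows that
\begin{equation}\label{rotor}
|z(t)|\le e^{\pi\kappa}|z(0)|\qquad\text{for all solutions of }\dot z=F(z).
\end{equation}

\begin{lem}\label{turn}
Let $\theta:[0,\infty)\to\R$ be absolutely continuous with $h(\theta)/2\le\dot\theta\le2/\kappa$. If $G\ge\kappa$, $t\ge15G$ and $\theta(t+1)-\theta(t)\ge2e^{-G}$, then
\[
\int_{t-15G}^{t+15G}|\sin\theta(s)|\,\dif s\ge\frac\kappa2.
\]
\end{lem}

\begin{proof}
At some time in $[t,t+1]$, the angle lies in an interval $I=j\pi+[e^{-G},\pi-e^{-G}]$ with $j\in\mathbb Z$. The total time it can spend in $I$ is at most
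\[
\int_I\frac{2\,\dif\theta}{h(\theta)}\le2\pi\kappa+4\log\cot(e^{-G}/2)<14G.
\]
So it crosses all of $I$ during $[t-15G,t+15G]$. As $\dot\theta\le2/\kappa$, the integral is at least $\frac\kappa2\int_I|\sin\theta|\dif\theta=\kappa\cos(e^{-G})\ge\kappa/2$.
\end{proof}

\begin{thm}\label{sharp}
For each $q>2$ there are $c,c_0>0$ with the following property. Let $d\ge3$, $M\ge e^6$, $L>0$ and $0<\eta\le\lambda\le c_0L$. For each of the two cases
\begin{itemize}
\item[\rm(i)] some $\delta$ with $0<L\delta\le M^{-cL/\eta}$, and every $N\le\infty$;
\item[\rm(ii)] every $\delta\ge0$, and every $N$ with $\log N\le c\frac L\eta\big(d+\frac L\eta\big)\log M$,
\end{itemize}
there are globally Lipschitz coefficients, with $m\le d$ and $m_0=0$, such that the following hold. Assumptions {\rm(H1)} and {\rm(H2)} are satisfied with $K=1$. The system $\Sys(0,\infty)$ is $(M,\lambda)$-stable. For the stated $\delta$ and $N$, the system $\Sys(\delta,N)$ has a solution, with all particles starting at one deterministic point, that satisfies
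\begin{equation}\label{growth}
\liminf_{t\to\infty}\frac1t\log\|\bX(t)\|_2\ge-\lambda+2\eta
\end{equation}
(with $x$ in place of $\bX$ if $N=\infty$). For $\eta=\lambda$ this solution grows exponentially.
\end{thm}

\begin{proof}
The coefficients below have absolute Lipschitz constants when $\lambda\le1$. So they satisfy (H1) and (H2) with $K=1$ and $L=L_0(q)$. By a time change it suffices to treat $L=L_0$. Put
\[
\kappa=\tfrac16\log M,\qquad\gamma=4\cdot10^4\,\eta,\qquad H=\kappa/\gamma.
\]
By choosing $c_0$ small we ensure that $\lambda\le1$ and that $\gamma$ is as small as needed. Then $H\ge\max(\kappa,1/\gamma)$ is as large as needed. Write the state as $x=(z,y)\in\R^2\times\R^k$, where $k=d-2$. The solution in \eqref{growth} starts from $z=(1,0)$, $y=0$.

\smallskip
\emph{Step 1: the observation gap.}
Take
\[
f(x)=(F(z)-Jz,0)-\lambda x,\qquad u(x)=(Jz,0),\qquad g=0.
\]
There is no interaction, so $N$ plays no role. By \eqref{rotor} and the homogeneity of $F$, the system $\Sys(0,\infty)$ is $(M,\lambda)$-stable.

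Let $\delta=e^{-H/3}$. Then $L_0\delta\le e^{-H/4}\le M^{-cL_0/\eta}$, and $\delta/\eta$ and $\delta\kappa$ are as small as we wish. The sampled equation is
\[
\dot z=F(z)-\lambda z+J(z(\sigma_t)-z(t)).
\]
Put $s=t-\sigma_t$. On $[\sigma_t,t]$, the solution stays within $O(s|z(\sigma_t)|)$ of $z(\sigma_t)$, so it never vanishes. As $F$ is Lipschitz,
\[
z(\sigma_t)-z(t)=-s\big(F(z(t))-\lambda z(t)\big)+O(s^2|z(t)|)
\]
with an absolute constant. In polar coordinates this gives
\[
\dot\theta=h(\theta)+s(\lambda-|\sin\theta|)+O(s^2),\qquad \dot r/r=|\sin\theta|-\lambda+O(\delta).
\]
Since $\delta/\lambda$ and $\delta\kappa$ are small, we get $\frac12(h(\theta)+\lambda s)\le\dot\theta\le2/\kappa$. Thus, for all $t$,
\[
\theta(t+1)-\theta(t)\ge\lambda\delta/8\ge2\delta^3=2e^{-H}.
\]
Apply Lemma \ref{turn} with $G=H$ on consecutive intervals of length $30H$. We obtain
\[
\liminf_{t\to\infty}t^{-1}\log r(t)\ge-\lambda+\gamma/60-O(\delta)\ge-\lambda+2\eta.
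\]
This proves case (i).

\smallskip
\emph{Step 2: a scheme for case {\rm(ii)}.}
We take $u=0$, so $\delta$ plays no role. The coefficients will be positively homogeneous of degree one under simultaneous dilation of $x$ and $\mu$. Adding $-\lambda x$ to the drift then multiplies all solutions of \eqref{mv} and \eqref{ps} by $e^{-\lambda t}$. So it suffices to construct coefficients with
\begin{equation}\label{goal}
\sup_{t\ge0}\|x(t)\|_2\le M\|x(0)\|_2,\qquad\liminf_{t\to\infty}\frac1t\log\|\bX(t)\|_2\ge\frac\gamma{2\cdot10^4}=2\eta.
\end{equation}

Let $\bar z(\mu)=\int z\,\dif\mu$ have polar coordinates $(r,\theta)$. Let $\Psi:\sP_2\to[0,\infty)$ be homogeneous of degree one and Lipschitz with an absolute constant. Let $\Pi_s$ be the projection of $\R^2$ onto the closed disc of radius $s$ about the origin; $\Pi_s(\zeta)$ is $1$-Lipschitz in each of $s$ and $\zeta$. The $z$-component has no noise and has drift
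\[
F(\bar z)+J\Pi_{\Psi(\mu)}(\bar z/\kappa).
\]
Both for the SMVE and for the particles, either $\bar z\equiv0$ or
\begin{equation}\label{polar}
\dot r=r|\sin\theta|,\qquad\dot\theta=h(\theta)+\psi,\qquad\psi=\min(\Psi/r,1/\kappa).
\end{equation}
In particular $r$ is nondecreasing, $\dot r\le r$, and Lemma \ref{turn} applies to $\theta$.

We shall choose $\Psi$ and the equation for $y$ so that every solution of the SMVE satisfies
\begin{equation}\label{vanish}
\Psi(\mu_t)=0\quad(t\ge1),\qquad\|y(t)\|_2\le\|y(0)\|_2+r_t\quad(t\ge0).
\end{equation}
Then $r_t\le e^{1+\pi\kappa}r_0$ by \eqref{rotor}. Since $z-\bar z$ is constant in time, $\|z(t)\|_2\le\|z(0)\|_2+r_t$. Therefore
\[
\|x(t)\|_2\le(2+2e^{1+\pi\kappa})\|x(0)\|_2\le e^{6\kappa}\|x(0)\|_2,
\]
which is the first part of \eqref{goal}. For the second part we use $|\bX(t)|_2\ge r_t$.

Step 3 gives a choice that works for all $N$ with $\log N\le kH/2$. Step 4 gives one that works for all $N$ with $\log N\le H/\gamma$. The larger of these two bounds is at least $c\frac{L_0}\eta(d+\frac{L_0}\eta)\log M$, so case (ii) follows.

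\smallskip
\emph{Step 3: the effect of dimension.}
Let $\beta$ be $k$-dimensional, and let $\mathcal N_s$ be the centred Gaussian law on $\R^k$ with covariance $s^2I/k$. With $\mu^y$ the $y$-marginal of $\mu$, take
\[
\dif y=-y\,\dif t+rk^{-1/2}\dif\beta,\qquad\Psi(\mu)=\inf_{\nu\in\sP_2(\R^k)}W_2(\mu^y,\nu*\mathcal N_{r/3}).
\]
This $\Psi$ is homogeneous and $\frac43$-Lipschitz. For the SMVE, $r_t$ is deterministic, and the bound on $\|y(t)\|_2$ follows from variation of constants. For $t\ge1$, the law of $y(t)$ is a convolution with $\mathcal N_s$, where
\[
s^2=\int_0^1e^{-2v}r_{t-v}^2\,\dif v\ge r_t^2\int_0^1e^{-4v}\dif v\ge r_t^2/9.
\]
Thus \eqref{vanish} holds.

The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. So $\nu*\mathcal N_{r/3}$ gives mass at most $(\sqrt e\varrho)^k$ to any ball of radius $\varrho r/3$. Take $\varrho=e^{-1/2}(2N)^{-1/k}$. Then at least half of the mass lies at distance at least $\varrho r/3$ from any given $N$ points. Hence, for $\log N\le kH/2$,
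\[
\Psi(\mu^N_t)\ge\frac{\varrho r_t}{3\sqrt2}\ge\frac{N^{-1/k}}{15}r_t\ge2e^{-H}r_t.
\]
As $1/\kappa\ge1/H\ge2e^{-H}$, we have $\psi\ge2e^{-H}$ at all times. Lemma \ref{turn} gives $\log r_{30Hn}\ge n\kappa/2$ on every path, for every integer $n\ge1$. So the growth rate is at least $\gamma/60$, and \eqref{goal} holds.

\smallskip
\emph{Step 4: the effect of one large particle.}
Let $v$ be the first coordinate of $y$, and keep the other coordinates of $y$ constant. With $\beta$ scalar, take
\[
\dif v=\big(\gamma r-(\tfrac12+\gamma)v\big)\dif t+v\,\dif\beta.
\]
Put $\mathcal E_{s,t}=\exp(\beta_t-\beta_s-(1+\gamma)(t-s))$, so that $\|\mathcal E_{s,t}\|_2=e^{-\gamma(t-s)}$. Then
\begin{equation}\label{voc}
v(t)=v(t')\mathcal E_{t',t}+\gamma\int_{t'}^tr_s\mathcal E_{s,t}\,\dif s,\qquad t'\le t.
\end{equation}
Define $\phi_{a,\eps}(v)=(\eps a-|v-a|)^+$ and $Q(\mu)=\|v\|_{L^2(\mu)}+r$, and set
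\[
\Psi(\mu)=\sup_{a>0,\ 0<\eps\le1/2}\Big(\|\phi_{a,\eps}(v)\|_{L^2(\mu)}-4\eps^{6/5}Q(\mu)\Big)^+.
\]
Each $\phi_{a,\eps}$ is $1$-Lipschitz and satisfies $\phi_{a,\eps}(v)\le2\eps v^+$. So $\Psi$ is finite, homogeneous and $9$-Lipschitz.

\emph{(a) Proof of \eqref{vanish}.} The bound on $\|y(t)\|_2$ follows from \eqref{voc}. To show $\Psi(\mu_t)=0$, we discard the source term on a short final interval, in the manner of Fournier and Printems \cite{FP}. Fix $t\ge1$, $a$ and $\eps$. Put
\[
s=\eps^{6/5},\qquad U=e^{-\gamma s}v(t-s),\qquad \chi=\beta_t-\beta_{t-s}.
\]
By \eqref{voc}, $\|v(t)-Ue^{\chi-s}\|_2\le sr_t$. Since $\chi$ is independent of $U$ and $\|e^{\chi-s}\|_2=1$, this gives $\|U\|_2\le Q(\mu_t)$.

Given $U$, the quantity $\phi_{a,\eps}(Ue^{\chi-s})$ vanishes unless $\chi$ lies in an interval of length $\log\frac{1+\eps}{1-\eps}\le4\eps$. The weight $e^{2\chi-2s}$ turns the law of $\chi$ into $N(2s,s)$. Therefore
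\[
\|\phi_{a,\eps}(Ue^{\chi-s})\|_2^2\le4\eps^2\,\frac{4\eps}{\sqrt{2\pi s}}\,\|U\|_2^2\le9\eps^{12/5}Q(\mu_t)^2.
\]
It follows that $\|\phi_{a,\eps}(v(t))\|_2\le3\eps^{6/5}Q(\mu_t)+sr_t\le4\eps^{6/5}Q(\mu_t)$. Hence $\Psi(\mu_t)=0$.

\emph{(b) A large particle is present with probability at least $\frac14$.} Let $\log N\le H/\gamma$. Formula \eqref{voc} also holds for the particles, although $r$ is now random, and gives
\[
v^i(t)=\gamma\int_0^tr_s\mathcal E^i_{s,t}\,\dif s\ge0,
\]
where $\mathcal E^i$ is built from $\beta^i$. Since $r$ is nondecreasing, $\|v^i(t)/r_t\|_2\le1$. By Chebyshev's inequality,
\begin{equation}\label{Qsmall}
P\big(Q(\mu^N_t)>4r_t\big)\le\tfrac19.
\end{equation}

We next use the fact, known from the random energy model and from \cite{BBM}, that a sum of $N$ random exponentials becomes dominated by its largest terms after a time of order $\log N$. Put $\tau=(\frac12\log N-H)^+$. Then $\gamma\tau\le H/2$ and $\tau\le H^2$. For $t\ge\tau+1$, consider the independent events
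\[
A^i_t=\Big\{\beta^i_t-\beta^i_{t-\tau}\ge2\tau,\quad\min_{t-\tau-1\le s\le t-\tau}(\beta^i_{t-\tau}-\beta^i_s)\ge-1\Big\},\qquad i=1,\dots,N.
\]
The second condition is independent of the first and has probability greater than $\frac12$. If $\tau=0$, the first condition always holds. If $\tau>0$, the Gaussian tail bound shows that its probability is at least
\[
\frac{c\,e^{-2\tau}}{1+\sqrt\tau}\ge\frac{c\,e^{2H}}{N(1+H)}\ge\frac1N.
\]
In both cases $NP(A^i_t)\ge\frac12$, so $P(\bigcup_iA^i_t)\ge1-e^{-1/2}$. On $A^i_t$, restricting the integral for $v^i(t)$ to $[t-\tau-1,t-\tau]$ gives
\[
v^i(t)\ge\gamma e^{\tau-\gamma\tau-3}r_{t-\tau-1}\ge\sqrt N\,e^{-2H}r_{t-\tau-1}.
\]
Here we used $e^\tau\ge\sqrt Ne^{-H}$ and $\gamma e^{-3}\ge e^{-3}/H\ge e^{-H/2}$. Put $\zeta_t=N^{-1/2}\max_iv^i(t)$. In view of \eqref{Qsmall}, the event
\[
\Omega_t=\big\{\zeta_t\ge e^{-2H}r_{t-\tau-1},\ Q(\mu^N_t)\le4r_t\big\}
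\]
has probability at least $1-e^{-1/2}-\frac19>\frac14$.

\emph{(c) The large particle pushes the angle.} In the definition of $\Psi(\mu^N_t)$, take $a=\max_iv^i(t)$ and $\eps=(\zeta_t/(8Q(\mu^N_t)))^5$. This is admissible because $\zeta_t\le Q(\mu^N_t)$. The largest particle alone gives $\|\phi_{a,\eps}\|_{L^2(\mu^N_t)}\ge\eps\zeta_t$, so $\Psi(\mu^N_t)\ge\eps\zeta_t/2$. If $\Omega_t$ occurs and $r_t\le e^Hr_{t-\tau-1}$, this is at least $\frac12\,32^{-5}e^{-18H}r_t$. Thus
\begin{equation}\label{push}
\psi_t\ge e^{-19H}\qquad\text{on }\Omega_t\cap\{r_t\le e^Hr_{t-\tau-1}\}.
\end{equation}

\emph{(d) Growth.} Put $n=\lceil1/\gamma\rceil$, $\ell=300H$ and $T_*=\tau+1+2\ell n$. Then $T_*\le1201H/\gamma$. Fix $t_0\ge0$, and let
\[
\Lambda=\log(r_{t_0+T_*}/r_{t_0}),\qquad t_j=t_0+\tau+1+(2j-1)\ell,\quad j=1,\dots,n.
\]
Call $j$ good if $\int_{t_j}^{t_j+1}\mathbf 1_{\Omega_t}\dif t\ge\frac18$. This integral is at most $1$ and has mean at least $\frac14$. So each $j$ is good with probability at least $\frac18$. Let $n'$ be the number of good indices. We claim that $\Lambda\ge n'\kappa/2$.

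If $\Lambda>H$, this is clear, because $n\kappa/2\le H$. If $\Lambda\le H$, then $r_t\le e^Hr_{t-\tau-1}$ on every interval $[t_j,t_j+1]$. For each good $j$, \eqref{push} then gives
\[
\theta(t_j+1)-\theta(t_j)\ge\tfrac18e^{-19H}\ge2e^{-20H}.
\]
By Lemma \ref{turn} with $G=20H$ and \eqref{polar}, $\log r$ increases by at least $\kappa/2$ on $[t_j-\ell,t_j+\ell]$. These intervals do not overlap and lie in $[t_0,t_0+T_*]$, which proves the claim.

Taking expectations gives $\E\Lambda\ge n\kappa/16\ge H/16$ for every $t_0$. By Jensen's inequality and the monotonicity of $r$,
\[
\liminf_{t\to\infty}\frac1t\log\|\bX(t)\|_2\ge\liminf_{t\to\infty}\frac1t\E\log r_t\ge\frac H{16T_*}\ge\frac\gamma{2\cdot10^4}.
\]
This is \eqref{goal}, and the proof is complete.
\end{proof}

\begin{rem}
Fix $d,M,L,\lambda$ as in Theorem \ref{sharp} and take $\delta=0$. Apply Theorems \ref{main} and \ref{sharp} with $\eta$ a suitable multiple of $L\sqrt{\log M/\log N}$. They show that the largest loss of decay rate, over all equations with these parameters, is of exact order $(\log N)^{-1/2}$ as $N\to\infty$. The examples depend on $\eta$, so this is a statement about the class and not about one fixed equation. We do not claim optimality for $d\le2$.
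\end{rem}

\end{document}
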